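# Convergence of the Conjugate Direction Sampler from an Arbitrary First Direction, with a Few Worked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

The conjugate direction (CD) sampler of Fox (2008) is a Gibbs sampler for $N(0,A^{-1})$ that takes its directions from the conjugate gradient (CG) recurrence. Its finite termination relies on the first direction being the residual. From any other first direction, CG has long been known either to terminate or to converge only linearly.

I determine the rate, in exact arithmetic. The recurrence conserves a rational function $\Delta$, given explicitly by the starting vectors, and it terminates exactly when $\Delta\equiv1$. Otherwise the $k$th residual norm lies between two positive multiples of $e^{-kg(0)}$, where $g$ is the Green function of the intervals on which $\Delta$ is negative.

The sampler has further rates. Suppose the dimension $n$ is at least three and no eigenvalue of $A$ has multiplicity above two. Then, for almost every start, its $n-2$ finite decay exponents are the values of $g$ at the finite roots of $\Delta=1$, and the smallest is the exact exponent of convergence in total variation. For every $A$ with $n\ge4$ and distinct eigenvalues, there are starts from which the sampler is arbitrarily slower than the solver.

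# Chapter 1. Introduction

Gibbs samplers for normal distributions are closely related to iterative linear solvers. Each Gibbs step acts on the mean as a projection (Amit, 1991), and samplers built from matrix splittings and Chebyshev polynomials inherit the convergence factors of the corresponding solvers (Fox and Parker, 2017). Fox (2008) built a sampler from CG. It stores only the latest direction, yet returns an exact sample after $n$ steps if it does not break down first. Parker and Fox (2012) studied a related sampler that is stopped early.

Fox observed that the CD algorithm defines a second-order Markov chain. Such a chain can be started with any first direction, but he considered only $p_0=r_0$, the initial residual. This article asks whether the chain converges from the other starts, and how fast. Such starts arise whenever a direction is carried over after the matrix or the auxiliary vector has been changed.

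For the solver, part of the answer is classical. Crowder and Wolfe (1972) gave a three-dimensional example in which CG with a wrong first direction converges linearly. Powell (1976) proved that termination and linear convergence are the only possibilities, and studied the conditions for termination. Yuan (1993) gave an upper bound on the convergence factor. I know of no formula for the factor from a general start, and of no treatment of the sampler.

There are three main results, all in exact arithmetic.

- Proposition 2.5.1 gives the size of the CG residual, up to constants, for every symmetric positive definite (SPD) matrix and every start that does not terminate.
- Proposition 2.6.1 gives all the decay exponents of the sampler, for starts that satisfy an explicit regularity condition.
- Proposition 3.1.1 shows, for $n\ge3$, that the sampler converges from almost every start if and only if no eigenvalue has multiplicity above two, and gives the exact rate.

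The tools come from two fields. Green functions of a set chosen to enclose the spectrum give standard estimates for Krylov methods (Driscoll et al., 1998), and small intervals around the eigenvalues appear in the rounding error analysis of Greenbaum (1989). Here the start itself determines a set of intervals, and the resulting rate is exact. The conserved function is of the kind found in the Neumann system and its discrete versions (Moser, 1980; Moser and Veselov, 1991; Ragnisco, 1992). The rank-two perturbations of Section 2.2 and the solutions of Section 2.4 are adapted from that theory and from the theory of finite-gap Jacobi matrices (Teschl, 2000). What I add is the identification of this structure in the CD chain, including its Gibbs step, and the rates that follow.

## 1.1 The chain and its distribution

Let $A$ be an $n\times n$ SPD matrix with condition number $\kappa$, and write $\chi(z)=\det(zI-A)$. Choose $x_0$, $b_0$ and $p_0\ne0$, and put $r_0=b_0-Ax_0$. With $d_k=p_k^TAp_k$ and independent $Z_k\sim N(0,1)$, Algorithm 2 of Fox (2008) reads

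$$
x_{k+1}=x_k+\Big(\frac{Z_k}{\sqrt{d_k}}-\frac{p_k^TAx_k}{d_k}\Big)p_k,\qquad
b_{k+1}=b_k+\Big(\frac{Z_k}{\sqrt{d_k}}-\frac{p_k^Tb_k}{d_k}\Big)Ap_k, \tag{1.1}
$$

$$
r_{k+1}=r_k-\gamma_kAp_k,\qquad p_{k+1}=r_{k+1}+\beta_kp_k,\qquad
\gamma_k=\frac{p_k^Tr_k}{d_k},\quad \beta_k=-\frac{r_{k+1}^TAp_k}{d_k}. \tag{1.2}
$$

Here $r_k=b_k-Ax_k$ for all $k$. The recurrence (1.2) does not involve the random numbers, and it enforces

$$
p_k^Tr_{k+1}=0,\qquad p_k^TAp_{k+1}=0. \tag{1.3}
$$

Hence $p_{k+1}=0$ exactly when $r_{k+1}=0$, and then the algorithm *terminates*. Otherwise it is allowed to run indefinitely. A *start* is a pair $(r_0,p_0)$ with $p_0\ne0$ and $r_1\neq0$.

Define

$$
y_k=(-1)^k\frac{A^{1/2}p_k}{\sqrt{d_k}},\qquad P_k=I-y_ky_k^T,\qquad M_k=P_{k-1}\cdots P_1P_0 .
$$

The $y_k$ are unit vectors, and consecutive ones are orthogonal.

**Lemma 1.1.1** The vector $\xi_k=A^{1/2}x_k$ has distribution $N(M_k\xi_0,\;I-M_kM_k^T)$.

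**Proof.** By (1.1), $\xi_{k+1}=P_k\xi_k+(-1)^kZ_ky_k$. So the mean is multiplied by $P_k$, and the covariances satisfy $I-\Sigma_{k+1}=P_k(I-\Sigma_k)P_k$ with $\Sigma_0=0$. ∎

The target for $\xi_k$ is $N(0,I)$, so convergence of the sampler is governed by $M_k$. Below, $C$ denotes a positive constant that may depend on $A$ and the start but not on $k$. The notation $\asymp$ means that a ratio lies between two such constants.

# Chapter 2. A Conserved Function and the Rates of Convergence

## 2.1 Local conjugacy and a three-term recurrence

Write $\rho_k=\|r_k\|^2$. In this section $k\ge1$ and $r_1,\dots,r_k$ are non-zero.

**Lemma 2.1.1** We have $\gamma_k=\rho_k/d_k$ and $\beta_k=\rho_{k+1}/\rho_k$. Also

$$
\lambda_{\min}\rho_k\le d_k\le r_k^TAr_k,\qquad
r_{k+1}^TA^{-1}r_{k+1}=r_k^TA^{-1}r_k-\rho_k^2/d_k. \tag{2.1}
$$

**Proof.** Use $p_k=r_k+\beta_{k-1}p_{k-1}$ and (1.3). They give $p_k^Tr_k=\rho_k$, $\|p_k\|^2\ge\rho_k$ and $r_k^TAr_k=d_k+\beta_{k-1}^2d_{k-1}$. The formula for $\gamma_k$ and (2.1) follow.

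Next, $p_{k-1}^Tr_{k+1}=p_{k-1}^Tr_k-\gamma_kp_{k-1}^TAp_k=0$. So $r_{k+1}$ is orthogonal to $p_{k-1}$ and $p_k$, and hence to $r_k$. Substituting $Ap_k=(r_k-r_{k+1})/\gamma_k$ in the definition of $\beta_k$ gives $\beta_k=\rho_{k+1}/\rho_k$. ∎

**Lemma 2.1.2** Put $a_k=(1+\beta_k)/\gamma_k$, and $c_j=\beta_j\sqrt{d_jd_{j+1}}/\rho_{j+1}$ for $j\ge0$. If $r_{k+1}=0$, put $c_k=0$ and $y_{k+1}=0$. Then

$$
Ay_k=c_{k-1}y_{k-1}+a_ky_k+c_ky_{k+1}. \tag{2.2}
$$

If $r_{k+1}\ne0$ then $c_k=\sqrt{d_kd_{k+1}}/\rho_k>0$.

**Proof.** The last statement follows from Lemma 2.1.1. By (1.2),

$$
\gamma_kAp_k=r_k-r_{k+1}=-\beta_{k-1}p_{k-1}+(1+\beta_k)p_k-p_{k+1}.
$$

Multiply by $(-1)^kA^{1/2}\sqrt{d_k}/\rho_k$. ∎

Equation (2.2) has the form of the Lanczos recurrence, but vectors two or more steps apart need not be orthogonal.

## 2.2 The function $\Delta$

Let $R=R(z)=(zI-A)^{-1}$.

**Definition 2.2.1** For a given start, let $p=p_0/\|p_0\|$, $r=r_1/\|r_1\|$ and $\beta=-r^TAp/p^TAp$. Define

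$$
\Delta(z)=\big(1-2\beta z\,p^TRr\big)^2+4\beta^2z\,(r^TRr)\big(1-z\,p^TRp\big),\qquad
Q=\tfrac14\chi\,(\Delta-1). \tag{2.3}
$$

**Remark 2.2.1** The vectors $p,r$ are orthonormal. Every orthonormal pair occurs, from the start $r_0=r$, $p_0=p$. Note that $\Delta(0)=1$.

Put

$$
u_k=y_k^TRy_k,\qquad v_k=y_k^TRy_{k+1},\qquad m_k=1+2c_kv_k .
$$

As $z\to\infty$, we have $u_k\sim1/z$ and $v_k=O(z^{-2})$.

**Proposition 2.2.1** At every step $k\ge0$, including a terminal one,

$$
m_k^2-4c_k^2u_ku_{k+1}=\Delta. \tag{2.4}
$$

In particular, if the algorithm terminates then $\Delta\equiv1$.

**Proof.** For $k\geq 1$, equation (2.2) gives

$$
y_k=R\big[(z-a_k)y_k-c_{k-1}y_{k-1}-c_ky_{k+1}\big].
$$

Take the product of this with $y_k$, and then with $c_ky_{k+1}-c_{k-1}y_{k-1}$. The results are

$$
m_k+m_{k-1}=2(z-a_k)u_k, \tag{2.5}
$$

$$
\tfrac12(z-a_k)(m_k-m_{k-1})=c_k^2u_{k+1}-c_{k-1}^2u_{k-1}.
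$$

Multiply the second equation by $4u_k$ and use the first. This shows that the left side of (2.4) is the same at $k$ and $k-1$.

It remains to evaluate it at $k=0$. Positive scalings of $p_0$ and $r_1$ do not change $y_0$, $y_1$ or $c_0$. So take $p_0=p$ and $r_1=r$, which gives $p_1=r+\beta p$ and $c_0=\beta\sqrt{d_0d_1}$. Write $F=AR=zR-I$, and $F_{pr}=p^TFr$ and so on. Then

$$
c_0v_0+c_0^2(v_0^2-u_0u_1)=-\beta(F_{pr}+\beta F_{pp})+\beta^2(F_{pr}^2-F_{pp}F_{rr}).
$$

Now $F_{pr}=z\,p^TRr$, $\;1+F_{rr}=z\,r^TRr$ and $F_{pp}=z\,p^TRp-1$. So the right side is $(\Delta-1)/4$, as required. At a terminal step $c_k=0$ and $m_k=1$. ∎

**Lemma 2.2.1** Suppose $r_{k+1}\ne0$. For real $\theta$ let $t=c_k(e^{i\theta}-1)$, and let $H_k(\theta)$ be the Hermitian matrix $A+t\,y_{k+1}y_k^T+\bar t\,y_ky_{k+1}^T$. Then

$$
\det\big(zI-H_k(\theta)\big)=\chi(z)\Big(1+\sin^2(\theta/2)\,\big(\Delta(z)-1\big)\Big). \tag{2.6}
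$$

**Proof.** By the determinant formula for a rank-two update, the left side is $\chi\,[(1-tv_k)(1-\bar tv_k)-|t|^2u_ku_{k+1}]$. Insert $t+\bar t=-4c_k\sin^2(\theta/2)$ and $|t|^2=4c_k^2\sin^2(\theta/2)$, and use (2.4). ∎

**Corollary 2.2.1** The $c_k$ are bounded. The function $Q$ is a real polynomial of degree at most $n-2$, with $Q(0)=0$. Its coefficient $\eta$ of $z^{n-2}$ satisfies

$$
\eta=c_{k-1}c_k\;y_{k-1}^Ty_{k+1}\qquad(k\ge1). \tag{2.7}
$$

**Proof.** By (2.6), $H_k(\pi)$ has characteristic polynomial $\chi+4Q$ for every $k$. So $Q$ is a real polynomial, and $2|c_k|=\|H_k(\pi)-A\|$ is bounded. By (2.4),

$$
\tfrac14(\Delta-1)=\big(c_k\,y_{k+1}^TAy_k-c_k^2\big)z^{-2}+O(z^{-3}).
$$

This gives the degree, and with (2.2) it gives (2.7). ∎

## 2.3 Bands and their Green function

In this section $\Delta\not\equiv1$.

**Definition 2.3.1** The set of *bands* $E$ is the closure of $\{x\in\mathbb R:\Delta(x)<0\}$. Its complement in the Riemann sphere is $\Omega$.

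**Lemma 2.3.1** The set $E$ is a non-empty finite union of compact intervals of positive length. On $\Omega$ there is an analytic square root $s=\sqrt\Delta$ with positive real part. Every point where $\Delta=1$ lies in $\Omega$, including $0$ and $\infty$.

**Proof.** Suppose $\Delta(z)\le0$, and choose $\theta$ with $\sin^2(\theta/2)=1/(1-\Delta(z))$. By (2.6), $z$ is an eigenvalue of a Hermitian matrix, so it is real.

The rational function $\Delta$ is not constant, so it takes negative values, and it does so arbitrarily near each of its zeros and poles. Hence $E$ is non-empty and contains all zeros and poles. It is bounded because $\Delta(\infty)=1$, and $\Delta$ changes sign only finitely often. On $\Omega$ the function $\Delta$ is finite and avoids $(-\infty,0]$, so its principal square root is analytic. On $E$ it is non-positive or infinite. ∎

I use the following standard facts (Ransford, 1995, Chapters 4 and 5). The domain $\Omega$ has a symmetric Green function $G(z,z')$. As a function of $z$ it is positive and harmonic on $\Omega\setminus\{z'\}$, has a logarithmic pole at $z'$, and tends to zero at every point of $E$. Put $g(z)=G(z,\infty)$. Then

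$$
g(z)=\log|z|-\log\operatorname{cap}E+o(1)\qquad(z\to\infty), \tag{2.8}
$$

where $\operatorname{cap}E>0$ is the logarithmic capacity. Enlarging $E$ decreases $g$.

## 2.4 Growing and decaying solutions

Consider the scalar version of (2.2),

$$
c_{k-1}\psi_{k-1}+a_k\psi_k+c_k\psi_{k+1}=z\psi_k\qquad(k\ge2). \tag{2.9}
$$

For two solutions, the Wronskian $c_k(\psi_k\varphi_{k+1}-\psi_{k+1}\varphi_k)$ does not depend on $k\ge1$.

**Definition 2.4.1** For as long as the residuals are non-zero, define meromorphic functions on $\Omega$ by

$$
\psi_1^\pm=\chi u_1,\qquad
\frac{\psi^\pm_{k+1}}{\psi^\pm_k}=\frac{m_k\mp s}{2c_ku_k}=\frac{2c_ku_{k+1}}{m_k\pm s}. \tag{2.10}
$$

The two ratios agree by (2.4). If $\Delta\equiv1$, take $s=1$ and let $\Omega$ be the whole sphere.

**Lemma 2.4.1** Both sequences solve (2.9). Moreover:

1. $\psi_k^\pm=f_k\pm h_k\,\chi s$ for real polynomials $f_k$ and $h_k$.
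2. $\psi_k^+\psi_k^-=\chi^2u_1u_k$.
3. As $z\to\infty$, $\;\psi_k^+\sim c_1\cdots c_{k-1}\,z^{n-k}$ and $\psi_k^-=O(z^{n+k-2})$.

**Proof.** By (2.10) and (2.5),

$$
\frac{c_k\psi^\pm_{k+1}+c_{k-1}\psi^\pm_{k-1}}{\psi^\pm_k}=\frac{(m_k\mp s)+(m_{k-1}\pm s)}{2u_k}=z-a_k .
$$

The entries of $\chi R$ are real polynomials. So statement 1 holds for $\psi_1^\pm$ and for $\psi_2^\pm=\chi(m_1\mp s)/(2c_1)$, and then for all $k$ by (2.9). The product of the two ratios $\psi^\pm_{k+1}/\psi^\pm_k$ is $u_{k+1}/u_k$, which gives statement 2. At infinity these ratios are asymptotic to $c_k/z$ and $z/c_k$ respectively, which gives statement 3. ∎

**Lemma 2.4.2** Suppose $\Delta\not\equiv1$. For all $k\geq1$ and all finite $z\in\Omega$,

$$
|\psi_k^+(z)|\le Ce^{(n-k)g(z)},\qquad|\psi_k^-(z)|\le Ce^{(n+k-2)g(z)}, \tag{2.11}
$$

with $C$ independent of $z$. Also $c_1\cdots c_k\le C(\operatorname{cap}E)^k$.

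**Proof.** The algorithm does not terminate, by Proposition 2.2.1. The polynomial $(\chi s)^2=\chi(\chi+4Q)$ is non-positive on $E$, so all limit values of $\chi s$ on $E$ are purely imaginary. By statements 1 and 2 of Lemma 2.4.1, as $z\to x\in E$,

$$
|\psi_k^\pm(z)|^2\to(\chi u_1)(x)\,(\chi u_k)(x).
$$

Now $(\chi u_k)(x)=y_k^T\operatorname{adj}(xI-A)\,y_k$, and $y_k$ is a unit vector. So this limit is bounded on $E$, uniformly in $k$.

The function $\log|\psi_k^+|-(n-k)g$ is subharmonic on $\Omega\setminus\{\infty\}$. By statement 3 it is bounded above near $\infty$, so it extends subharmonically to $\Omega$. The maximum principle gives the first bound in (2.11), and the second follows in the same way. For the last claim, let $z\to\infty$ in the bound for $\psi^+_{k+1}$, and use statement 3 and (2.8). ∎

## 2.5 Convergence of the residual

**Proposition 2.5.1** Let $A$ be any SPD matrix, and take any start. If $\Delta\equiv1$, then $r_k=0$ for some $k\le n+1$. Otherwise the algorithm never terminates, $0<g(0)<\infty$, and

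$$
\|r_k\|\asymp e^{-kg(0)}\qquad(k\ge1).
$$

**Proof.** Suppose $\Delta\equiv1$ and $r_1,\dots,r_{n+1}$ are non-zero. By Lemma 2.4.1, $\psi^+_{n+1}$ is a polynomial asymptotic to a non-zero multiple of $1/z$. This is impossible.

Now suppose $\Delta\not\equiv1$. The Wronskian of $\psi^+$ and $\psi^-$, evaluated at $k=1$, is $\chi^2u_1s$. It is non-zero at $z=0$, since $u_1(0)=-y_1^TA^{-1}y_1$. The $c_k$ are bounded, so the upper bound on $\psi^-$ in (2.11) forces a lower bound on $\psi^+$. Together with the upper bound on $\psi^+$, this gives

$$
|\psi_k^+(0)|+|\psi_{k+1}^+(0)|\asymp e^{-kg(0)}. \tag{2.12}
$$

Put $\tau_k=(-1)^k\rho_k/\sqrt{d_k}$. For $k\ge2$ the three numbers $c_{k-1}\tau_{k-1}$, $a_k\tau_k$, $c_k\tau_{k+1}$ equal $(-1)^k\sqrt{d_k}$ times $-1$, $1+\beta_k$, $-\beta_k$. Thus $\tau$ solves (2.9) at $z=0$.

By (2.1), $|\tau_k|\asymp\|r_k\|$, the residuals are bounded, and $\rho_{k+1}\le\kappa\rho_k$. The Wronskian of $\tau$ and $\psi^+(0)$ therefore tends to zero. Being constant, it is zero, so $\tau$ is a non-zero multiple of $\psi^+(0)$. The result follows from (2.12) and $\rho_{k+1}\le\kappa\rho_k$. ∎

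**Remark 2.5.1** The alternative between termination and linear convergence is Powell's. The formula for the rate is the new part.

**Remark 2.5.2** By (2.1), each step after the first reduces $r^TA^{-1}r$ at least as much as a steepest descent step does. The Kantorovich inequality then gives $e^{-g(0)}\le(\kappa-1)/(\kappa+1)$ for every start that does not terminate.

## 2.6 Decay exponents of the sampler

**Definition 2.6.1** Let $n\ge3$. A start is *regular* if $Q$ has degree exactly $n-2$ and has no root in common with $\chi$. For a regular start, list the complex roots of $Q$, with multiplicity, as $z_1,\dots,z_{n-2}$. They are the finite roots of $\Delta=1$, so they lie in $\Omega$, and one of them is $0$. Order them so that

$$
0<g(z_1)\le\dots\le g(z_{n-2}).
$$

**Lemma 2.6.1** For a regular start, $\;|\eta|/(\operatorname{cap}E)^2=\exp\big(-\sum_jg(z_j)\big)$.

**Proof.** The function $\zeta=(s-1)/(s+1)$ is analytic on $\Omega$. Near $E$ the value of $s$ approaches the imaginary axis or infinity, so $|\zeta|\to1$. The zeros of $\zeta$ are the $z_j$, together with a double zero at infinity, where $\zeta\sim\eta/z^2$. By the maximum principle,

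$$
-\log|\zeta(z)|=2g(z)+\sum_jG(z,z_j).
$$

Let $z\to\infty$, and use (2.8) and $G(\infty,z_j)=g(z_j)$. ∎

The next lemma connects the scalar solutions with the Gibbs step.

**Lemma 2.6.2** Let $\psi$ be $\psi^+$ times a meromorphic function that does not depend on $k$. Define

$$
w_k(z)=c_kR(z)\big(\psi_k\,y_{k+1}-\psi_{k+1}\,y_k\big).
$$

Then

$$
y_k^Tw_k=\tfrac12(s-1)\psi_k\quad(k\ge1),\qquad
w_k=P_kw_{k-1}+\tfrac12(s-1)\psi_k\,y_k\quad(k\ge2). \tag{2.13}
$$

**Proof.** By (2.10),

$$
y_k^Tw_k=c_kv_k\psi_k-c_ku_k\psi_{k+1}=\tfrac12\big[(m_k-1)-(m_k-s)\big]\psi_k ,
$$

which is the first identity. By (2.2) and (2.9),

$$
w_k-w_{k-1}=R\big[\psi_k(A-a_kI)y_k-(z-a_k)\psi_ky_k\big]=-\psi_ky_k .
$$

Hence $P_kw_k=P_kw_{k-1}$. Adding the component of $w_k$ along $y_k$ gives the second identity. ∎

So at each point where $s=1$, the vectors $w_k$ follow exactly the recursion satisfied by the mean of the sampler.

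**Proposition 2.6.1** Let $n\ge3$ and take a regular start. For $k\ge2$ the matrix $M_k$ has rank $n-2$, and its singular values, in decreasing order, satisfy

$$
\log\sigma_j(M_k)=-k\,g(z_j)+O(\log k),\qquad j=1,\dots,n-2 .
$$

If the roots of $Q$ are simple, then $\sigma_j(M_k)\asymp e^{-kg(z_j)}$.

**Proof.** *The product of the singular values.* Let $V_k=\{y_{k-1},y_k\}^\perp$. Then $P_1P_0$ is the orthogonal projection onto $V_1$. The spaces $V_{k-1}$ and $V_k$ are hyperplanes in $y_{k-1}^\perp$, with unit normals $y_{k-2}$ and $y_k$. So $P_k$ maps $V_{k-1}$ into $V_k$ and multiplies volume by

$$
|y_{k-2}^Ty_k|=\frac{|\eta|}{|c_{k-2}c_{k-1}|}>0,
$$

by (2.7). Thus $M_k$ has rank $n-2$. Multiplying these factors, and using Lemmas 2.4.2 and 2.6.1, gives

$$
\prod_{j=1}^{n-2}\sigma_j(M_k)\ge C^{-1}\Big(\frac{|\eta|}{(\operatorname{cap}E)^2}\Big)^k=C^{-1}\prod_{j=1}^{n-2}e^{-kg(z_j)}. \tag{2.14}
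$$

*Decaying vectors.* Let $z_*$ be a root of $Q$ of multiplicity $\ell$. It is not an eigenvalue of $A$, and $s-1$ vanishes there to order $\ell$. Let $\psi$ be $\psi^+$ divided by the highest power of $z-z_*$ that divides both $\psi^+_1$ and $\psi_2^+$. By (2.9), all $\psi_k$ are analytic near $z_*$, and no two consecutive ones vanish at $z_*$.

By (2.11), $|\psi_k|\le Ce^{-kg}$ on a small fixed circle about $z_*$. The same bound holds inside the circle, because $\log|\psi_k|+kg$ is subharmonic. Expand

$$
w_k(z)=\sum_{i\ge0}w_k^{[i]}(z-z_*)^i .
$$

Cauchy's estimate on a circle of radius proportional to $1/k$, together with (2.13), gives for $0\le i<\ell$

$$
\|w_k^{[i]}\|\le Ck^ie^{-kg(z_*)},\qquad y_1^Tw_1^{[i]}=0,\qquad w_k^{[i]}=P_kw_{k-1}^{[i]}\quad(k\ge2). \tag{2.15}
$$

In particular $w_2^{[i]}\in V_2$, where from now on the spaces are complexified. Also $w_2^{[0]}\ne0$.

*These vectors form a basis.* Since $y_1^Ty_3\ne0$, the space $V_2$ is complementary to $\operatorname{span}\{y_2,y_3\}$. Let $\Pi$ be the projection onto $V_2$ along this span. The definition of $w_2$ gives $\Pi(zI-A)w_2(z)=0$. Comparing Taylor coefficients,

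$$
(\Pi A-z_*I)\,w_2^{[i]}=w_2^{[i-1]}\qquad(0\le i<\ell,\quad w_2^{[-1]}=0).
$$

So each distinct root supplies a Jordan chain of $\Pi A$, of length equal to its multiplicity. Chains for distinct eigenvalues are linearly independent. Together they contain $n-2$ vectors, so they form a basis of $V_2$.

*Conclusion.* The matrix $M_3$ maps $\mathbb C^n$ onto $V_2$. Choose a preimage of each basis vector, and index the preimages in the same order as the roots. By (2.15), $M_{k+1}$ maps the preimage of $w_2^{[i]}$ to $w_k^{[i]}$. The kernel of $M_3$ and the preimages numbered $j,\dots,n-2$ span a fixed subspace of codimension $j-1$. The min–max principle therefore gives

$$
\sigma_j(M_k)\le Ck^{L-1}e^{-kg(z_j)},
$$

where $L$ is the largest multiplicity of a root. Dividing (2.14) by these upper bounds for the other indices gives

$$
\sigma_j(M_k)\ge C^{-1}k^{-(n-3)(L-1)}e^{-kg(z_j)} .
$$

Both statements follow. ∎

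# Chapter 3. Repeated eigenvalues and regular starts

With $p_0=r_0$, every direction lies in the Krylov space of one vector, so a single repeated eigenvalue prevents convergence (Fox, 2008, Chapter 3). An independent first direction allows double eigenvalues.

## 3.1 Convergence in total variation

**Lemma 3.1.1** Let $U$ be the span of three orthonormal eigenvectors whose eigenvalues are not all equal, and let $\chi_U$ be the characteristic polynomial of $A$ on $U$. Every start in $U$ has

$$
\Delta(z)=1+\frac{4\eta z}{\chi_U(z)},
$$

and some start in $U$ has $\eta\ne0$.

**Proof.** The form of $\Delta$ follows from Corollary 2.2.1 applied to the restriction of $A$. It remains to find a start for which $\Delta$ has a pole.

Call the eigenvectors $e,e',e''$ and their eigenvalues $\lambda,\lambda',\lambda''$. Label them so that either $\lambda=\lambda'\neq\lambda''$, or all three are distinct and $\lambda'$ is the largest. Take

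$$
p=(e+e'')/\sqrt2,\qquad r=(e+e'-e'')/\sqrt3 .
$$

These are orthonormal, and $\beta\ne0$ because $r^TAp=(\lambda-\lambda'')/\sqrt6$.

In the first case, the coefficient of $(z-\lambda)^{-2}$ in (2.3) is $4\beta^2\lambda^2(\frac16-\frac13)\ne0$. In the second case, the residue of (2.3) at $\lambda'$ is

$$
-\frac23\beta^2\lambda'\Big(\frac{\lambda}{\lambda'-\lambda}+\frac{\lambda''}{\lambda'-\lambda''}\Big)\ne0 .
$$

So $\Delta$ has a pole in both cases. ∎

**Lemma 3.1.2** If $n\ge3$ and no eigenvalue has multiplicity above two, then Lebesgue almost every start is regular.

**Proof.** Regularity means that $\eta\ne0$ and that $Q(\lambda)\ne0$ for each eigenvalue $\lambda$. These quantities are rational functions of $(r_0,p_0)$, since the norms in Definition 2.2.1 enter (2.3) only through their squares. So it suffices to show that none of them vanishes identically.

Given $\lambda$, choose $U$ in Lemma 3.1.1 to contain its whole eigenspace, and take a start in $U$ with $\eta\neq0$. Then $\Delta$ has a pole at $\lambda$ whose order is the multiplicity of $\lambda$. Hence $Q(\lambda)\ne0$. ∎

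Let $\mathrm{TV}_k$ be the total variation distance between the distribution of $x_k$ and $N(0,A^{-1})$, for fixed $x_0$, $b_0$ and $p_0$.

**Proposition 3.1.1** Let $n\ge3$.

1. If no eigenvalue of $A$ has multiplicity above two, then for Lebesgue almost every $(x_0,b_0,p_0)$,
$$
\lim_{k\to\infty}\frac1k\log\mathrm{TV}_k=-\min\{g(z):Q(z)=0\}<0 .
$$
2. If some eigenvalue has multiplicity at least three, then $\mathrm{TV}_k=1$ at every step, for every initialization.

**Proof.** For statement 1, fix a regular start and regard $\xi_0$ as free. By Proposition 2.6.1, $\frac1k\log\|M_k\|\to-g(z_1)$. By Lemma 1.1.1, for large $k$ the Kullback–Leibler divergence of the distribution of $\xi_k$ from $N(0,I)$ is

$$
\tfrac12\|M_k\xi_0\|^2-\tfrac12\sum_j\big(\sigma_j^2+\log(1-\sigma_j^2)\big)=O(\|M_k\|^2),
$$

where $\sigma_j=\sigma_j(M_k)$. Pinsker's inequality gives $\mathrm{TV}_k=O(\|M_k\|)$.

For the lower bound, let $\nu_k$ be a leading unit right singular vector of $M_k$. The sets $\{\xi_0:|\nu_k^T\xi_0|<k^{-2}\}$ have summable standard Gaussian measure. So by the Borel–Cantelli lemma, for almost every $\xi_0$ the mean $\mu=M_k\xi_0$ satisfies $\|\mu\|\ge k^{-2}\|M_k\|$ for all large $k$. The half-space $\{\xi:\mu^T(\xi-\mu)\ge0\}$ has probability $1/2$ for $\xi_k$. Under the target it has probability $\Phi(-\|\mu\|)$, where $\Phi$ is the standard normal distribution function. Hence $\mathrm{TV}_k\ge\|\mu\|/4$ for large $k$.

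The map $(x_0,b_0)\mapsto(\xi_0,r_0)$ is linear and invertible, so Lemma 3.1.2 and Fubini's theorem complete the proof of statement 1.

For statement 2, there is an eigenvector $e$ orthogonal to both $r_0$ and $p_0$. By (1.2) it is orthogonal to every $r_k$ and $p_k$. So $x_k$ stays in the hyperplane $e^Tx=e^Tx_0$, which has target probability zero. ∎

**Remark 3.1.1** By (1.1), $A^{-1}b_k$ obeys the same update as $x_k$. So Proposition 3.1.1 also holds for $b_k$, with target $N(0,A)$.

# Chapter 4. Worked Examples

## 4.1 Three dimensions

When $n=3$ and the start is regular, the only root of $Q$ is $0$. The sampler and the solver then have the same exponent.

The example of Crowder and Wolfe (1972) has $A=\operatorname{diag}(\frac1{10},1,1)$ and

$$
p=\frac{(-10\sqrt5,\;14,\;-3\sqrt6)^T}{5\sqrt{30}},\qquad r=\frac{(-\sqrt5,\;-1,\;2\sqrt6)^T}{\sqrt{30}} .
$$

Here $\beta=3/4$, and (2.3) gives $Q(z)=-27z/320$. So

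$$
\Delta(z)=\frac{(z-\frac85)(z-\frac14)^2}{(z-\frac1{10})(z-1)^2},\qquad E=\big[\tfrac1{10},\tfrac85\big].
$$

A single interval $[a,b]$ with $a>0$ has $e^{-g(0)}=(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. This equals $3/5$, the factor that they found directly. Lemma 2.6.1 gives the same value, since $\operatorname{cap}E=3/8$ and $(27/320)/(3/8)^2=3/5$.

In that example the bands merge into one interval, but they need not. For $A=\operatorname{diag}(1,2,3)$, $p_0=(1,1,0)^T$ and $r_0=(1,-1,1)^T$, one finds $Q(z)=-5z/81$. To three decimal places,

$$
E=[1,\,1.213]\cup[1.509,\,2]\cup[3,\,3.278].
$$

## 4.2 A nearly correct first direction

The contraction over $n$ steps can be bounded without computing a Green function.

**Proposition 4.2.1** For a regular start and each root $z_j$ of $Q$,

$$
\frac{\min_E|Q|}{|\chi(z_j)|}\le e^{-ng(z_j)}\le\frac{\max_E|Q|}{|\chi(z_j)|}.
$$

**Proof.** Every eigenvalue is a pole of $\Delta$, so it lies in $E$. Hence the function $\chi(1+s)^2/4=Q/\zeta$ has no zeros in $\Omega$, and it is asymptotic to $z^n$ at infinity. Therefore $\log|Q/\zeta|-ng$ is harmonic on $\Omega$. Its boundary values are $\log|Q|$, and its value at $z_j$ is $\log|\chi(z_j)|-ng(z_j)$. Apply the maximum and minimum principles. ∎

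Suppose $r_0\neq0$ is fixed and is not an eigenvector, and take regular starts with $\|p_0-r_0\|=\varepsilon\to0$. The coefficients of $Q$ depend smoothly on $p_0$, and they vanish at $p_0=r_0$ because ordinary CG terminates. The bands stay bounded, by (2.6). Hence $e^{-ng(0)}=O(\varepsilon)$. Termination is lost, but in the long run the residual shrinks by a factor $O(\varepsilon)$ per $n$ steps.

## 4.3 A sampler much slower than its solver

By Remark 2.5.2, the solver's exponent is bounded below in terms of $\kappa$ alone. The sampler has no such bound, even for a fixed matrix.

**Proposition 4.3.1** Let $n\ge4$ and let $A$ have distinct eigenvalues. Then the infimum of $g(z_1)$ over regular starts is zero.

**Proof.** Let $U$ be spanned by three eigenvectors, and let $\lambda$ be a fourth eigenvalue. The orthonormal pairs $(p,r)$ in $U$ form a connected set on which $\eta$ is continuous. It vanishes when $p$ is an eigenvector, but not identically, by Lemma 3.1.1. So there is a start in $U$ with $\eta$ non-zero and so small that its function $\Delta_*$ satisfies

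$$
D:=\Delta_*(\lambda)>0,\qquad D\ne1 .
$$

By Lemma 3.1.2, there is a sequence of regular starts converging to this one. Along the sequence, the residues of $\Delta$ converge to those of $\Delta_*$. In particular the residue $\delta$ at $\lambda$ is non-zero and tends to zero, and

$$
\Delta(\lambda+\delta t)\to D+1/t
$$

locally uniformly for $t\ne0$. Three things therefore hold far enough along the sequence.

- The set $E$ contains the interval $B=\lambda+\delta\,[-\frac1{2D},-\frac1{4D}]$.
- By Hurwitz's theorem, $Q$ has a root $z_*=\lambda+\delta t_*$ with $t_*\to1/(1-D)$.
- The set $E$ contains a fixed compact interval $J$, chosen free of eigenvalues and with $\Delta_*<0$ on it.

Let $g_B$ and $g_J$ be the Green functions of $B$ and $J$ with pole at infinity, and extend each Green function by zero on its own set. On the circle $\Gamma=\{|z-\lambda|=1\}$ we have $g\le g_J\le C_J$, a constant that is fixed along the sequence. The maximum principle, applied on the part of $\Omega$ inside $\Gamma$, gives

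$$
g(z_1)\le g(z_*)\le C_J\,\frac{g_B(z_*)}{\min_\Gamma g_B}.
$$

By scaling, $g_B(z_*)$ stays bounded, while $\min_\Gamma g_B=\log(1/|\delta|)+O(1)$. So the right side tends to zero. ∎

## 4.4 A concluding note

The results assume exact arithmetic after the start, and their constants depend on the start. Rounding errors would perturb $\Delta$ at every step, and I have not analysed that drift. Proposition 2.5.1 covers every start, but Proposition 2.6.1 leaves open the sampler's exponents for starts that are neither regular nor terminating.
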